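# Simultaneously Realizable Leakage Functions for Sequential Encoding over Degraded Deterministic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential coding model of Ghourchian, Oechtering and Skoglund, a cumulative leakage function (CLF) limits what one eavesdropper may know at each time. We ask which families of CLFs, one for each of many receivers, a single randomized encoder can produce. For degraded deterministic broadcast channels we give the exact answer. Apart from monotonicity and the source entropy, the only constraints are on the positive part of the mixed difference of the leakage in time and receiver index. The same constraints are necessary on every degraded discrete memoryless channel. On the Gaussian channel they are necessary, and sufficient to within 2.5 bits per channel use, for any number of receivers.

We then study timed release, in which each receiver must learn nothing until its embargo ends and must decode by its deadline. On degraded deterministic channels, the bounds given by pairs of receivers determine the capacity region. For one message on the Gaussian channel, these bounds are within 3.7 bits per channel use of capacity, but can exceed it by an arbitrarily large factor.

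## 1. Introduction

Ghourchian, Oechtering and Skoglund [1] consider a source that reaches an encoder in sub-blocks and is sent over a wiretap channel. A cumulative rate distribution function (CRDF) schedules the channel uses, and a CLF bounds the eavesdropper's information as time passes. They give inner and outer bounds that extend the noiseless result of [2].

A CLF may allow the eavesdropper to learn everything eventually. One terminal can therefore be an eavesdropper early on and a decoder later. This suggests removing the distinction between the two roles. *If many receivers of different quality listen to one transmission, which collections of leakage functions can occur together?* To our knowledge, this question has not been studied.

Wyner [3] and Csiszár and Körner [4] measure leakage once, at the end of the block. Zou et al. [5] do the same for many receivers with layered secrecy. Static broadcasting [6] gives the receivers different deadlines but has no secrecy constraint. Timed-release cryptography [7] enforces embargoes by computational assumptions or trusted agents.

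With both embargoes and deadlines, our model becomes a compound wiretap channel. Capacity is known when every eavesdropper is degraded with respect to every decoder [8]. For parallel degraded channels, it is also known when there is one eavesdropper [9] or one decoder [10]. None of these results covers our problem. It has many decoders and many eavesdroppers, and a weak receiver that listens for a long time is not comparable with a strong one that listens briefly.

We characterize the realizable families exactly on degraded deterministic channels, and to within a universal constant on the Gaussian channel. The conditions cannot be checked on subfamilies of bounded size. For embargoes and deadlines, however, they reduce to conditions on pairs. We do not obtain an exact characterization for noisy channels.

Several ideas come from earlier work. The closest antecedent of our converse is the theory of uniform non-perfect secret sharing [11], [12], where leakage depends only on the size of a coalition and its second differences determine the optimal share size. Sending keys ahead of the data appears in [13], and using earlier messages as keys appears in [14]. The approximation of a Gaussian channel by bit levels follows [15].

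Section 2 sets up the problem and Section 3 states the results. Section 4 contains the lemmas, Section 5 the proofs, and Section 6 the conclusion.

*Notations:* Logarithms have base 2. We write $z^+=\max\{z,0\}$, $z^-=(-z)^+$ and $S^j=(S_1,\dots,S_j)$. Addition modulo 2 is $\oplus$.

## 2. Problem Statement and New Definitions

**Definition 1 (Channels).** A memoryless channel has input $U$ and outputs $V_1,\dots,V_K$, and $V_0$ is a constant. It is *degraded* if $U\to V_K\to\cdots\to V_1$ is a Markov chain. Only the marginal channels matter below, so stochastic degradation is enough. We consider degraded channels of two types.

- *Finite channels* have finite alphabets. A finite channel is *deterministic* if $V_K$ is a function of $U$ and each $V_{q-1}$ is a function of $V_q$. An example is the *truncation channel*, in which $V_q$ is the first $C_q$ bits of $U$, with $C_1<\dots<C_K$.
- The *Gaussian channel* has $V_q=\sqrt{\gamma_q}\,U+Z_q$, with $Z_q\sim\mathcal N(0,1)$ and $0<\gamma_1<\dots<\gamma_K$. Here $C_q=\frac12\log(1+\gamma_q)$.

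We set $C_0=0$.

**Definition 2 (Sequential code).** Fix times $0=t_0\le t_1\le\dots\le t_k$ and let $m_j=\lfloor Nt_j\rfloor$. *Phase $j$* consists of channel uses $m_{j-1}+1,\dots,m_j$. The source $S=(S_1,\dots,S_k)$ has independent components with $H(S_j)/N\to R_j$. The inputs of phase $j$ are a function of $S^j$ and of private randomness that the encoder keeps between phases. On the Gaussian channel, the expected average power in each phase is at most 1.

We use two kinds of source. For *messages*, $S_j$ consists of $NR_j+o(N)$ fair bits, with the exact length chosen by the code. For an *IID source*, $S_j$ consists of $\lfloor N\lambda_j\rfloor$ independent copies of a finite random variable $X$, where $\sum_j\lambda_j=1$. We write $R_\Sigma=\sum_jR_j$.

Up to rounding, the timing of [1] is the case $N=nk$, $\lambda_j=1/k$ and $t_j=G(j/k)$, where $G$ is the CRDF. The encoders in the definition of [1] are deterministic, so the bounds there are not special cases of ours.

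**Definition 3 (Realizable array).** The leakage array of a code is
$$F_N(j,q)=\tfrac1N I(S;V_q^{m_j})=\tfrac1N I(S^j;V_q^{m_j}).$$
An array $f$ is *realizable* if $F_N\to f$ along some sequence of codes with $N\to\infty$.

**Definition 4 (CLFs and deadlines).** Each receiver $q$ has a CLF $L(\cdot,q)$ with values in $[0,\infty]$. Each receiver in a nonempty set $\mathcal D$ also has a deadline $b_q\in\{1,\dots,k\}$. Message rates $(R_1,\dots,R_k)$ are *achievable* if some sequence of codes has $\limsup F_N\le L$ and lets every $q\in\mathcal D$ recover $S$ from $V_q^{m_{b_q}}$ with vanishing error probability.

*Timed release* is the case in which each receiver has an embargo $a_q\in\{0,\dots,k\}$, with $L(j,q)=0$ for $j\le a_q$ and $L(j,q)=\infty$ otherwise.

We call $x=(j,q)$ a *cell*, in *column* $j$ and *row* $q$. Its rectangle is $\mathcal B(x)=\{1,\dots,j\}\times\{1,\dots,q\}$. Arrays are zero when $j=0$ or $q=0$, and $c(\mathcal A)$ is the sum of an array $c$ over a set $\mathcal A$ of cells. The *mixed difference* of $f$ is
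$$\Delta f(j,q)=f(j,q)-f(j-1,q)-f(j,q-1)+f(j-1,q-1).$$
We write $g\preceq c$ if, for all $j$ and $q$,
$$\sum_{p\le q}g(j,p)\le\sum_{p\le q}c(j,p)\qquad\text{and}\qquad\sum_{i\le j}g(i,q)\le\sum_{i\le j}c(i,q).\tag{1}$$

**Definition 5 (Capacity array).** On a finite channel, any input distributions $P_1,\dots,P_k$ give a *capacity array*
$$c(j,q)=(t_j-t_{j-1})\,I_{P_j}(U;V_q\mid V_{q-1}).$$
On the Gaussian channel the capacity array is
$$c(j,q)=(t_j-t_{j-1})(C_q-C_{q-1}).\tag{2}$$
On the truncation channel, uniform inputs maximize all entries at once and also give (2).

**Definition 6 (Admissible array).** An array $f$ is *admissible* for $c$ and $(R_1,\dots,R_k)$ if

1. $f$ is non-decreasing in $j\ge0$ and in $q\ge0$;
2. $f(j,K)\le R_1+\dots+R_j$ for all $j$;
3. $(\Delta f)^+\preceq c$.

## 3. Main Results

We begin with the outer bound.

**Theorem 1.** On a degraded finite channel or the Gaussian channel, every realizable array is admissible for some capacity array.

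*Proof.* See Section 5.1.

On deterministic channels this bound is attained.

**Theorem 2.** On a degraded deterministic channel, with messages or an IID source, every array that is admissible for some capacity array is realizable.

For messages, the codes can be chosen so that after phase $j$, receiver $q$ knows $Nf(j,q)+o(N)$ of the message bits without error and has no information about the others. It knows no bit if $f(j,q)=0$, and every bit if $f(j,q)=R_\Sigma$.

*Proof.* See Section 5.2.

In the construction, $(\Delta f)^+(j,q)$ is the rate at which bits are released in phase $j$ to receiver $q$ and all stronger receivers. Each such bit needs a channel bit of phase $j$ that receiver $q$ hears. It also needs a channel bit, sent at any time so far, that receiver $q$ hears and receiver $q-1$ misses. These two needs are the two parts of (1).

For the continuous profiles of [1], the result takes the following form.

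**Corollary 1.** Consider the truncation channel and an IID source. Let $G,L_1,\dots,L_K$ be non-decreasing $C^1$ functions on $[0,1]$ that vanish at 0, and let $L_0=0$. Take $t_j=G(j/k)$ and $\lambda_j=1/k$. The array $f(j,q)=L_q(j/k)$ is realizable for every $k$ if and only if, for all $\alpha$ and $q$,
$$L_{q-1}(\alpha)\le L_q(\alpha)\le\alpha H(X),$$
$$\sum_{p\le q}\big(L_p'(\alpha)-L_{p-1}'(\alpha)\big)^+\le C_q\,G'(\alpha),$$
$$\int_0^\alpha\big(L_q'(\beta)-L_{q-1}'(\beta)\big)^+d\beta\le(C_q-C_{q-1})\,G(\alpha).$$

*Proof.* These conditions imply admissibility for each $k$, because the positive part of an integral is at most the integral of the positive part. They follow from admissibility by letting $k\to\infty$. ∎

**Example 1 (Every receiver matters).** Let $K=2m-1\ge3$ and $w=K+1$. Take the truncation channel with $C_q=(m-1)w+q$, times $t_1=2w$ and $t_2=2w+1$, and $R_1$ large. Let $f(1,q)=qw$. In phase 2, let the odd receivers gain $w$ and the even receivers gain nothing.

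The positive parts of $\Delta f$ in column 2 add up to $mw>C_K$, so $f$ is not realizable. If any one receiver is deleted, they add up to $(m-1)w<C_1$. Each remaining row merges $d\in\{1,2\}$ old rows. It uses at most $(d+1)w$ in total and has capacity at least $2dw$ in phase 1 alone. Hence every proper subfamily is realizable.

**Corollary 2.** On a degraded deterministic channel, rates are achievable with given CLFs and deadlines if and only if, for some capacity array, there is an admissible $f\le L$ with $f(b_q,q)=R_\Sigma$ for all $q\in\mathcal D$.

*Proof.* Necessity follows from Fano's inequality and Theorem 1, applied to a convergent subsequence of $F_N$. Sufficiency follows from Theorem 2. ∎

On the truncation channel this is a linear program in $O(kK)$ variables. Each pair consisting of a deadline and a leakage constraint gives the bound
$$R_\Sigma\le L(y)+c\big(\mathcal B(b_q,q)\setminus\mathcal B(y)\big),\tag{3}$$
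by Lemma 1 below. For general CLFs these bounds are not sufficient.

**Example 2.** Take the truncation channel with $(C_1,\dots,C_4)=(1,2,3,6)$, times $1,3,4,8$, and one message of rate $R$ available at the start. Receivers 4, 3 and 1 must decode at times 1, 4 and 8, respectively. Receiver 1 may know nothing at time 3, receiver 2 at most 1 at time 4, and receiver 3 at most 2 at time 3. All nine bounds (3) hold for $R=5$.

Let $\delta_q$ be the gain of receiver $q$ between times 3 and 4. Then $\delta_1\ge R-4$ and $\delta_3\ge R-2$. By Lemma 1, receiver 2 already knows at least $R-4$ at time 1, so $\delta_2\le5-R$. Theorem 1 gives $\delta_1+(\delta_3-\delta_2)\le3$, and hence $R\le14/3$.

For timed release, pairs do suffice.

**Theorem 3.** On a degraded deterministic channel, $(R_1,\dots,R_k)$ is achievable for timed release if and only if some capacity array satisfies, for all $q\in\mathcal D$,
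$$\sum_{i\ge j}R_i\le c\big(\mathcal B(b_q,q)\setminus\mathcal B(j-1,K)\big),\qquad j=1,\dots,k,\tag{4}$$
$$R_\Sigma\le c\big(\mathcal B(b_q,q)\setminus\mathcal B(a_p,p)\big),\qquad p=1,\dots,K.\tag{5}$$
These rates are achievable with zero error and zero leakage during the embargoes. In particular, for one message available at the start, the capacity of the truncation channel is
$$R^*=\min_{q\in\mathcal D}\ \min_{p}\ \Big[C_q\,t_{b_q}-\min\{C_q,C_p\}\,\min\{t_{b_q},t_{a_p}\}\Big].\tag{6}$$

**Corollary 3.** Send an IID source over a degraded deterministic channel under the same embargoes. Let the distortion measure be bounded, with a finite reconstruction alphabet and distortion-rate function $D$. Require the receivers in $\mathcal D$ to output, by their deadlines, reconstructions that coincide with probability tending to one. The least asymptotic expected distortion is the minimum of $\sum_{j:\lambda_j>0}\lambda_jD(R_j/\lambda_j)$ over the region of Theorem 3.

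*Proofs.* See Section 5.3.

The constants in the next theorem do not depend on the number of receivers, the number of phases or the signal-to-noise ratios.

**Theorem 4.** Consider the Gaussian channel with messages.

(i) For every admissible $f$ there are codes such that, for all $j$ and $q$,
$$f(j,q)-2.5\,t_j-o(1)\le F_N(j,q)\le f(j,q)+1.2\,t_j+o(1).$$

(ii) For one message available at the start, the timed-release capacity lies between $R^*-3.7\,t_k$ and $R^*$.

The additive gap cannot be replaced by a constant factor.

**Theorem 5.** For every $J\ge1$ and $\eta>0$, there is a one-message timed-release problem on a Gaussian channel with $2J$ receivers such that $R^*>0$ and the capacity is at most $(1/J+\eta)R^*$. The same holds for binary erasure channels, with $C_q$ in (6) the capacity of receiver $q$.

*Proofs.* See Sections 5.4 and 5.5.

## 4. Useful Definitions and Lemmas

**Lemma 1.** If $f$ is admissible for $c$, then $f(x)-f(y)\le c(\mathcal B(x)\setminus\mathcal B(y))$ for all $x$ and $y$.

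*Proof.* Let $z$ be the coordinatewise minimum of $x$ and $y$. Then $f(x)-f(y)\le f(x)-f(z)$, which is the sum of $\Delta f$ over $\mathcal B(x)\setminus\mathcal B(y)$. This set is a disjoint union of initial segments of columns and of rows. Apply (1) to each segment. ∎

The proof of Theorem 2 uses the next lemma twice, once to choose the bits to release and once to transmit them.

**Lemma 2 (Chains).** Let $u$ and $v$ be non-negative integer arrays with $v\preceq u$. Place $u(x)$ *sites* and $v(x)$ *links* in each cell $x$. The sites can be partitioned into sequences, called *chains*, with the following properties.

1. Along a chain, columns strictly increase and rows strictly decrease.
2. Any two consecutive sites of a chain are joined by exactly one link. It lies in the row of the earlier site and the column of the later one.
3. Every other link is *direct*: it is attached to its own one-site chain in the same cell.

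Consequently, a rectangle meets each chain in a run of consecutive sites. It contains a link if and only if it contains every site to which that link is attached.

*Proof.* In each cell, attach $\min\{u,v\}$ links directly to distinct sites and set them aside. The remaining counts still satisfy (1), and no cell now has both a link and a site.

Go up each column. By the first inequality in (1), each remaining link can be given a distinct remaining site lower in that column. Separately, go along each row. By the second inequality, each remaining link can be given a distinct remaining site earlier in that row.

Regard each link as an arrow from its row partner to its column partner. Every site has at most one incoming and one outgoing arrow. Every arrow increases the column and decreases the row. The components are therefore the required chains.

Within a chain, the sites in columns at most $j$ form an initial segment, and those in rows at most $q$ form a final segment. The cell of a link is the coordinatewise maximum of the cells of its sites. These two facts give the last assertions. ∎

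**Lemma 3 (Chained one-time pad).** In the setting of Lemma 2, suppose that each site carries one bit. The sites of column $j$ are sent in phase $j$, and receiver $q$ sees the sites in rows at most $q$. Label each link in column $j$ with a bit that is a function of $S^j$.

Then there is a sequential encoder for which the bits in any rectangle are in one-to-one correspondence with the labels of the links in that rectangle, together with fair bits independent of $S$.

*Proof.* A site with a direct link carries that link's label. On any other chain, with successive labels $l_1,l_2,\dots$, draw a private fair bit $W$ and send
$$W,\quad W\oplus l_1,\quad W\oplus l_1\oplus l_2,\quad\dots$$
A site in column $j$ uses only labels from columns at most $j$, so the encoder is sequential.

A run of consecutive sites is equivalent to its first bit together with the labels of the links inside the run. The first bit is masked by $W$, and different chains use independent masks. ∎

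**Lemma 4 (Pairs suffice for embargoes).** If $c\ge0$ and $(R_1,\dots,R_k)$ satisfy (4) and (5), there is an admissible $f$ with $f(a_p,p)=0$ for all $p$ and $f(b_q,q)=R_\Sigma$ for all $q\in\mathcal D$.

*Proof.* Let $\mathcal Z=\bigcup_p\mathcal B(a_p,p)$ and let $b_0$ be the earliest deadline. By (4), $R_i=0$ for $i>b_0$.

*The network.* There is a source node, phase nodes $\pi_1,\dots,\pi_{k+1}$, row nodes $\rho_1,\dots,\rho_K$, and two nodes $x'$ and $x''$ for each cell $x$. The sink is $\pi_{k+1}$. The arcs are as follows.

| Arc | Capacity | Present when |
|---|---|---|
| source $\to\pi_i$ | $R_i$ | $i\le b_0$ |
| $\pi_j\to\pi_{j+1}$ | $\infty$ | $j<b_0$ |
| $\pi_j\to(j,p)'$ | $c(j,p)$ | always |
| $(j,p)'\to(i,q)''$ | $\infty$ | $p\le q$, $i\le j$ and $(j,q)\notin\mathcal Z$ |
| $(i,q)''\to\rho_q$ | $c(i,q)$ | always |
| $\rho_q\to\pi_j$ | $\infty$ | $j>b_0$, and every $r\in\mathcal D$ with $b_r<j$ has $r\ge q$ |

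We say that an arc $(j,p)'\to(i,q)''$ *marks* the cell $(j,q)$.

*Every cut has capacity at least $R_\Sigma$.* Let $\mathcal X$ be the source side of a finite cut. If $\mathcal X$ contains none of $\pi_1,\dots,\pi_{b_0}$, the claim is clear. Otherwise, let $\pi_\tau$ be the first of them in $\mathcal X$. Let $b$ be the largest index with $\pi_\tau,\dots,\pi_b\in\mathcal X$, so that $b_0\le b\le k$. Let $q$ be the smallest element of $\mathcal D$ with $b_q\le b$. The nodes $\rho_1,\dots,\rho_q$ have infinite arcs to $\pi_{b+1}\notin\mathcal X$, so they lie outside $\mathcal X$.

Call a cell $x\in\mathcal B(b_q,q)$ *free* if the cut contains neither the arc into $x'$ nor the arc out of $x''$. A free cell has $x''\notin\mathcal X$. If its column is at least $\tau$, it also has $x'\in\mathcal X$. There are two cases.

- No free cell has column at least $\tau$. The cut then has capacity at least $\sum_{i<\tau}R_i+c(\mathcal B(b_q,q)\setminus\mathcal B(\tau-1,K))$. This is at least $R_\Sigma$ by (4).
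- Some free cell has column at least $\tau$. Take a free cell $(j,p)$ with the largest column and a free cell $(i,r)$ with the largest row. Then $p\le r$, $i\le j$, $(j,p)'\in\mathcal X$ and $(i,r)''\notin\mathcal X$. Since the cut is finite, $(j,r)\in\mathcal Z$. An embargo rectangle that contains $(j,r)$ contains every free cell. The cut therefore has capacity at least $R_\Sigma$ by (5).

*The array.* By the max-flow min-cut theorem there is a flow of value $R_\Sigma$. Decompose it into weighted source-to-sink paths, discarding cycles. Let $f(x)$ be the total weight of the paths that mark a cell of $\mathcal B(x)$.

Then $f$ is monotone and vanishes on $\mathcal Z$. A path that enters at $\pi_i$ marks only columns at least $i$, so $f(j,K)\le R_1+\dots+R_j$.

Let $g(x)$ be the flow on the arcs that mark $x$. A path contributes at most its weight to $\Delta f(x)$, and it contributes a non-positive amount unless it marks $x$. Hence $(\Delta f)^+\le g$. The two kinds of arcs with capacities $c$ give the two inequalities in $g\preceq c$. So $f$ is admissible.

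Finally, whenever a path is at $\pi_j$, it has already marked a cell of $\mathcal B(b_r,r)$ for every $r\in\mathcal D$ with $b_r<j$. This is vacuous for $j\le b_0$. For the induction step, suppose the path leaves $\pi_j$, marks $(j,q)$ and arrives at $\pi_{j'}$. Any $r\in\mathcal D$ with $j\le b_r<j'$ has $r\ge q$, so its rectangle contains $(j,q)$. At the sink, this gives $f(b_r,r)=R_\Sigma$ for every $r\in\mathcal D$. ∎

We also need a known coding theorem.

**Theorem 6 (Liang et al. [8]).** Consider finitely many discrete memoryless channels with common input $S$ and outputs $Y_i$ and $Z_l$. For any input distribution, every positive rate below $\min_iI(S;Y_i)-\max_lI(S;Z_l)$ is achievable with vanishing error at each $Y_i$ and vanishing leakage per symbol at each $Z_l$.

The theorem extends to a finite input and Euclidean outputs by quantization. If $[Z]$ is a quantization of $Z$, the leakage per symbol to $Z$ exceeds that to $[Z]$ by at most $\max_{P_S}I(S;Z\mid[Z])$. By Dini's theorem, this tends to zero along refining quantizers that generate the Borel sets. A diagonal argument finishes the extension.

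## 5. Proofs

### 5.1 Proof of Theorem 1

Fix a code and write $\mathbf U$ for its whole input. Define
$$h(j,q)=\tfrac1NI(\mathbf U;V_q^{m_j}),\qquad \tilde h(j,q)=\tfrac1NI(\mathbf U;V_q^{m_j}\mid S).$$
Since $S\to\mathbf U\to V_q^{m_j}$ is a Markov chain, $F_N=h-\tilde h$. By data processing, $F_N$ and $\tilde h$ are non-decreasing in both indices. Also $F_N(j,K)\le H(S^j)/N$. It remains to prove the third condition of Definition 6.

Let $P_j$ be the average input distribution in phase $j$. Entropies below are differential in the Gaussian case. Degradedness and memorylessness give
$$N\big[h(j,q)-h(j,q-1)\big]=H(V_q^{m_j}\mid V_{q-1}^{m_j})-\sum_{s\le m_j}H(V_{q,s}\mid V_{q-1,s},U_s).$$
Therefore
$$
\begin{aligned}
N\Delta h(j,q)&\overset{(a)}\le\sum_{s=m_{j-1}+1}^{m_j}\big[H(V_{q,s}\mid V_{q-1,s})-H(V_{q,s}\mid V_{q-1,s},U_s)\big]\\
&\overset{(b)}\le(m_j-m_{j-1})\,I_{P_j}(U;V_q\mid V_{q-1})=:Nc_N(j,q).
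\end{aligned}
$$
Here (a) uses the chain rule and the fact that conditioning reduces entropy. Step (b) holds because the first term is concave in the input distribution and the second is linear.

The same steps give $\Delta\tilde h\le c_N$. The conditioning on $S$ can be dropped from the first term, and it does not change the second.

Thus $c_N-\Delta\tilde h$ is non-negative, and it is at least $\Delta h-\Delta\tilde h=\Delta F_N$. It follows that
$$(\Delta F_N)^+\le c_N-\Delta\tilde h.$$
The sum of $\Delta\tilde h$ over an initial segment of a column or a row is an increment of $\tilde h$, and so is non-negative. Hence $(\Delta F_N)^+\preceq c_N$.

For a finite channel, pass to a subsequence along which every $P_j$ converges. For the Gaussian channel, use $I(U;V_q\mid V_{q-1})\le C_q-C_{q-1}$, which holds whenever $\mathbb E U^2\le1$ [16]. ∎

### 5.2 Proof of Theorem 2

We first treat messages, in four steps.

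**Step 1: Rounding.** Consider the non-negative tuples $(f,g,c,R)$ that satisfy the first two conditions of Definition 6 and $\Delta f\le g\preceq c$. They form a cone defined by linear inequalities with integer coefficients. The cone is therefore generated by finitely many integer vectors $e_l$.

Write the given tuple, with $g=(\Delta f)^+$, as $\sum_l\theta_le_l$ with $\theta_l\ge0$. Put
$$(f^*,g^*,c^*,r^*)=\sum_l\big\lfloor(N-N^{2/3})\theta_l\big\rfloor e_l.$$
This integer tuple lies in the cone. It has $f^*/N\to f$, $r^*_j/N\to R_j$, $r_j^*\le NR_j$ and $c^*\le(N-N^{2/3})c$. We give $S_j$ exactly $r_j^*$ bits.

An inequality that is valid on the cone and tight at the given tuple is tight at every $e_l$ with $\theta_l>0$. So $f(x)=0$ implies $f^*(x)=0$, and $f(x)=R_\Sigma$ implies $f^*(x)=\sum_jr_j^*$.

**Step 2: Turning the channel into sites.** In each nonempty phase $j$, use inputs of one type within $O(1/N)$ of $P_j$. The possible outputs of receiver $q$ form a type class $\mathcal T_q$. By permutation symmetry, the fibres of the map $\mathcal T_q\to\mathcal T_{q-1}$ all have the same size,
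$$|\mathcal T_q|/|\mathcal T_{q-1}|=2^{Nc(j,q)+O(\log N)}.$$
For large $N$ this is at least $2^{c^*(j,q)}$, also when $c(j,q)=0$.

For $q=1,\dots,K$ in turn, use $c^*(j,q)$ bits to select the output of receiver $q$ from the fibre over the output of receiver $q-1$. Then send an input that produces the selected output of receiver $K$. The output of receiver $q$ is a one-to-one function of the bits in rows at most $q$. This is the setting of Lemma 3 with $u=c^*$.

**Step 3: Choosing the bits to release.** Monotonicity of $f^*$ says precisely that $(\Delta f^*)^-\preceq(\Delta f^*)^+$. Apply Lemma 2 to this pair, and call its sites *tokens*. The two arrays have disjoint supports, so there are no direct links.

The value $f^*(x)$ is the number of tokens in $\mathcal B(x)$ minus the number of links there. A nonempty run has one more token than it has links. Hence
$$f^*(x)=\text{the number of chains that meet }\mathcal B(x).\tag{7}$$
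In particular, at most $r_1^*+\dots+r_j^*$ chains start in columns at most $j$. Taking the chains in order of their first column, we can assign to each a distinct message bit that is available in that column. Label every token with the bit of its chain.

**Step 4: Transmission.** We have $(\Delta f^*)^+\preceq c^*$. Apply Lemmas 2 and 3 with the channel bits of Step 2 as sites and the labelled tokens as links. After phase $j$, receiver $q$ learns the labels of the tokens in $\mathcal B(j,q)$ and nothing else about $S$. By (7), these labels are exactly $f^*(j,q)$ distinct message bits. This proves the theorem for messages.

For an IID source, compress $S_j$ with vanishing error into a string of $NR_j+o(N)$ bits, with length at least $NR_j$. The string has entropy $NR_j-o(N)$, so every subset of its bits has entropy within $o(N)$ of its size. Apply the code above to the first $r_j^*$ bits of each string. By Lemma 3, $NF_N(j,q)$ is the entropy of the bits released in $\mathcal B(j,q)$. This equals $f^*(j,q)-o(N)$. ∎

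### 5.3 Proofs of Theorem 3 and Corollary 3

*Converse of Theorem 3.* Theorem 1 and Fano's inequality give an admissible $f$ with $f(b_q,q)=R_\Sigma$ and $f(a_p,p)=0$. Apply Lemma 1 with $x=(b_q,q)$. The choice $y=(a_p,p)$ gives (5). The choice $y=(j-1,K)$ gives (4), because $f(j-1,K)\le\sum_{i<j}R_i$. This argument also applies to the Gaussian channel.

*Achievability.* Combine Lemma 4 with Theorem 2. For one message available at the start, (5) implies (4), and substituting (2) into (5) gives (6). ∎

*Proof of Corollary 3.* The codes just obtained make no errors. By Lemma 3, each embargoed observation has the same law for every value of the message. They can therefore carry the indices of rate-distortion codes for the sub-blocks, even though these indices are not uniform. This proves achievability.

For the converse, let $\hat S$ be the reconstruction of one receiver in $\mathcal D$. Pass to a subsequence along which $F_N\to f$ and $I(S_j;\hat S)/N\to\bar R_j$. By the rate-distortion converse, the distortion is at least $\sum_{j:\lambda_j>0}\lambda_jD(\bar R_j/\lambda_j)$. For $q\in\mathcal D$ and $j\le b_q$,
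$$
\begin{aligned}
\sum_{i\ge j}I(S_i;\hat S)&\overset{(a)}\le I(S_j,\dots,S_k;V_q^{m_{b_q}})+o(N)\\
&\overset{(b)}\le N\big[F_N(b_q,q)-F_N(j-1,q)\big]+o(N).
\end{aligned}
$$
Step (a) uses the independence of the sub-blocks and Fano's inequality. Step (b) holds because $V_q^{m_{j-1}}$ is independent of $(S_j,\dots,S_k)$. For $j>b_q$, the right side of (a) is $o(N)$.

Theorem 1 and Lemma 1 now give (4) for $\bar R$. Taking $j=1$ and using $f(a_p,p)=0$ gives (5). ∎

### 5.4 Proof of Theorem 4

*Passing to integer levels.* Define $\bar f(j,y)$ for real $y\ge0$ by $\bar f(j,C_q)=f(j,q)$. Interpolate linearly between these points and keep $\bar f$ constant beyond $C_K$. Let
$$\phi_j(y)=\frac{\partial}{\partial y}\big[\bar f(j,y)-\bar f(j-1,y)\big].$$
Admissibility for (2) gives
$$\int_0^y\phi_j^+\le(t_j-t_{j-1})\,y\qquad\text{and}\qquad\sum_{i\le j}\phi_i^+\le t_j\quad\text{almost everywhere}.$$
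Let $Q=\lceil C_K\rceil$. Integrating over unit intervals shows that $\bar f$, restricted to $y=1,\dots,Q$, is admissible for the truncation channel with capacities $1,\dots,Q$. Also $0\le\partial\bar f(j,y)/\partial y\le t_j$.

Take the codes of Theorem 2 for this array. Send each input $(B_1,\dots,B_Q)$ as
$$U=\sum_{l=1}^Q(2B_l-1)2^{-l}\in(-1,1).$$

*Comparing the two channels.* Fix a receiver with parameters $\gamma$ and $C$. Put $y=\lfloor C\rfloor$ and $\xi=C-y$. Let $T=(B_1,\dots,B_y)$, and let $U_T$ be the sum of the first $y$ terms of $U$, so that $|U-U_T|\le2^{-y}$. For every input distribution,
$$I(U;V\mid T)\le\tfrac12\log(1+\gamma4^{-y})\le\tfrac12\log5<1.2.\tag{8}$$

Suppose $y\ge1$. Then $\gamma\ge3$, so $1/\gamma\le\frac434^{-C}$. Let $W$ be independent and uniform on $(-2^{-y},2^{-y})$. The values of $U_T$ are $2^{1-y}$ apart, so the differential entropy of $U_T+W$ given $V$ is $H(T\mid V)+1-y$. Moreover,
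$$\mathbb E\big(U_T+W-V/\sqrt\gamma\big)^2\le\tfrac434^{-y}+\tfrac1\gamma\le\tfrac434^{-y}(1+4^{-\xi}).$$
The Gaussian maximum-entropy bound gives
$$\xi+H(T\mid V)\le\tfrac12\log\Big(\tfrac{2\pi e}3(1+4^\xi)\Big)\le\tfrac12\log\tfrac{10\pi e}3<2.5.\tag{9}$$
If $y=0$, the left side of (9) is below 1.

Over $m$ channel uses,
$$I(S;T^m)-\sum_{s\le m}H(T_s\mid V_s)\le I(S;V^m)\le I(S;T^m)+\sum_{s\le m}I(U_s;V_s\mid T_s).$$
For $m=m_j$ we have $I(S;T^m)/N\to\bar f(j,y)$, which lies between $f(j,q)-\xi t_j$ and $f(j,q)$. Together with (8) and (9), this proves (i).

*Timed release.* The upper bound in (ii) was proved in Section 5.3. For the lower bound, apply (i) to the array that Lemma 4 gives for rate $R^*$. Regard the resulting encoder, for a fixed large $N$, as part of a channel with input $S$. Each deadline observation has mutual information at least $N(R^*-2.5t_k-o(1))$ with $S$. Each embargoed observation has at most $N(1.2t_k+o(1))$.

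Apply Theorem 6 to many independent uses of this channel. Send the phase-$j$ symbols of all the copies in phase $j$, padding with zeros to absorb the rounding. Letting $N\to\infty$ gives every rate below $R^*-3.7t_k$. ∎

### 5.5 Proof of Theorem 5

Let $\gamma\in[0,1]$ be the signal-to-noise ratio or the reception probability. Accordingly, let $C(\gamma)$ be $\frac12\log(1+\gamma)$ or $\gamma$, and put $s=C'(0)\le1$. Choose $0<\epsilon<\delta\le1/(3J+1)$. For $i=1,\dots,J$, let
$$\gamma_i=3i\delta,\qquad T_i=1+(J-i)\epsilon/\delta.$$
A receiver with parameter $\gamma_i$ must decode at time $T_i$ and has no embargo. A receiver with parameter $\gamma_i-\epsilon$ is embargoed until $T_i$ and has no deadline.

*The pairwise bound.* Consider deadline $i$ and embargo $l$ in (6). If $l\le i$, the term is at least $C(\gamma_i)-C(\gamma_i-\epsilon)$. If $l>i$, it is at least $(\epsilon/\delta)C(\gamma_i)$. Terms with no embargo are larger. By concavity of $C$,
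$$R^*\ge\epsilon\,C'(3J\delta).\tag{10}$$

*The capacity.* Let $R$ be achievable. Define $h_i(\gamma)$ and $\tilde h_i(\gamma)$ as in Section 5.1, for a receiver with arbitrary parameter $\gamma$ at time $T_i$. Both functions vanish at 0 and are non-decreasing and concave. In the Gaussian case, the derivative is proportional to a minimum mean-square error, which decreases in $\gamma$ [17]. In the erasure case, it is the sum of the conditional entropies of the inputs given the other outputs (and $S$, for $\tilde h_i$), which also decreases.

Since $T_J=1$, we have $h_J\le C$, so all slopes of $h_J$ lie in $[0,s]$. The deadline and the embargo at time $T_i$ give
$$R\le\big[h_i(\gamma_i)-h_i(\gamma_i-\epsilon)\big]-\big[\tilde h_i(\gamma_i)-\tilde h_i(\gamma_i-\epsilon)\big]+o(1).\tag{11}$$
For $i=J$, this shows that $R\le\epsilon$. Also,
$$0\le h_i-h_J\le J\epsilon/\delta+o(1),\qquad0\le h_i-\tilde h_i\le R+o(1).$$
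Thus $h_i$ and $\tilde h_i$ are uniformly within $\kappa\epsilon+o(1)$ of $h_J$, where $\kappa=1+J/\delta$.

Let $\sigma_l$ be the slope of the chord of $h_J$ over $[l\delta,(l+1)\delta]$. Concavity and (11) give
$$
\begin{aligned}
R&\le\frac\epsilon\delta\Big(\big[h_i(\gamma_i-\delta)-h_i(\gamma_i-2\delta)\big]-\big[\tilde h_i(\gamma_i+\delta)-\tilde h_i(\gamma_i)\big]\Big)+o(1)\\
&\le\epsilon(\sigma_{3i-2}-\sigma_{3i})+4\kappa\epsilon^2/\delta+o(1).
\end{aligned}
$$
The $\sigma_l$ are non-increasing and lie in $[0,s]$, so $\sum_i(\sigma_{3i-2}-\sigma_{3i})\le s$. Averaging over $i$ and using (10),
$$\frac R{R^*}\le\frac{s/J+4\kappa\epsilon/\delta}{C'(3J\delta)}.$$
Choosing first $\delta$ and then $\epsilon$ small makes this at most $1/J+\eta$. ∎

## 6. Conclusion

On a degraded deterministic broadcast channel, the leakage functions that a randomized sequential encoder can produce together are determined by the positive part of their mixed difference. Chained one-time pads attain all of them. The conditions can involve every receiver at once, although for embargoes and deadlines they reduce to pairs. On the Gaussian channel the same description is accurate to within a universal number of bits per channel use.

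The exact region for noisy channels remains open. Theorem 5 shows that it requires further inequalities, even for timed release over erasure channels.
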